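# Consistent Identification of Autoregressive Systems with Persistent Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a stable autoregressive system of known order, without input, driven by i.i.d. noise of finite variance and by an unknown deterministic drift. The drift changes by at most $L$ per sample, where $L$ stays fixed as the number $N$ of measurements grows. For a known noise distribution, we show that the parameters can be estimated consistently, uniformly over the drift, if and only if $L$ does not exceed the range of the noise. We also determine exactly which pairs of systems can be told apart. A single estimator, which knows neither $L$ nor the noise distribution, is strongly consistent whenever $L$ is strictly below the range. For every sub-Gaussian noise distribution other than the Gaussian, the minimax error is of order $N^{-1/2}$ for all positive $L$ below an explicit positive level. For uniform noise, this level equals the range. For Gaussian noise, the minimax error is of order $\log\log N/\log N$ for every $L>0$.

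**Keywords:** System identification, autoregressive systems, deterministic disturbances, minimax rates

## 1 Introduction

Linear models are often estimated from data that contain both random noise and a disturbance with no statistical description. Roll et al. (2005) estimate a linear model together with one extra variable per measurement, and keep the extra variables in check by linear constraints. They prove consistency of the predictor when these variables represent a Lipschitz function of the regressor. In their closing discussion, they suggest that the variables could instead represent a deterministic disturbance with bounded increments in time, or with bounded amplitude. Here we ask whether the linear part can then be estimated consistently by any method, and if so, how fast.

There are good reasons to expect a negative answer. The number of unknowns is proportional to the number of measurements, as in the incidental parameter problem (Neyman and Scott, 1948; Nickell, 1981). Set membership identification (Garulli et al., 1999) generally leaves an uncertainty that depends on the disturbance bound. Autoregressive parameters can be estimated at the rate $N^{-1/2}$ in the presence of a smooth trend (Hall and Van Keilegom, 2003; Shao and Yang, 2011), and Wei et al. (2021) give error bounds under a total variation constraint. To our knowledge, however, the consistency results in this literature need the average increment of the drift to vanish as $N$ grows.

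It turns out that the increments need not vanish, or even be small. For a stable autoregressive system with i.i.d. noise of finite variance and a deterministic drift, they only have to stay below the range of the noise. The attainable rate depends strongly on the noise distribution. With uniform noise it is $N^{-1/2}$ everywhere below this threshold, while with Gaussian noise any positive drift bound makes it logarithmic.

Several ideas are borrowed. A disturbance that imitates the noise plays the same role as symmetrization of an arbitrarily varying channel (Csiszár and Narayan, 1988). Additivity of ranges has been used for source separation (Pham, 2000), and zeros of entire characteristic functions for deconvolution with unknown noise (Gassiat et al., 2022). Bonhomme (2012) removes incidental parameters by exact moment conditions, and Mackey et al. (2018) found that Gaussian residuals are an obstacle in partially linear regression. Our Gaussian rate is a dynamic counterpart of the rate found by Kotekal (2024) for the variance of independent normal observations with bounded means. Its lower bound uses moment matching as in Wu and Yang (2020).

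## 2 Identification with Drift

Consider the system

$$y(t)=\theta_0^T\varphi(t)+\rho_0(t)+e(t),\qquad \varphi(t)=-\big(y(t-1),\dots,y(t-n)\big)^T. \tag{1}$$

The variables $e(t)$ are i.i.d. with distribution $F$, zero mean and finite positive variance. The *range* of a random variable is its essential supremum minus its essential infimum, and $W\in(0,\infty]$ denotes the range of $e(t)$. Let $q^{-1}$ be the delay operator and $\Delta=1-q^{-1}$. The drift $\rho_0$ is a deterministic sequence which is *admissible*, meaning that

$$|\Delta\rho_0(t)|\le L,\qquad\forall t\in\mathbb Z, \tag{2}$$

for a fixed $L>0$.

To $\theta=(a_1,\dots,a_n)^T$ we associate $A(q)=1+a_1q^{-1}+\dots+a_nq^{-n}$, and we call $\theta$ stable if the roots of $A$ lie in the open unit disc. Primes will always refer to a second model. We assume that $\theta_0$ is stable, that $y=A_0^{-1}(\rho_0+e)$ on all of $\mathbb Z$, and that $y(1),\dots,y(N)$ are measured. For a filter $H=\sum h_kq^{-k}$, let $\|H\|_1=\sum|h_k|$.

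The input has been left out in order to isolate the difficulty. A bounded deterministic input term is itself a drift with bounded increments. A white random input can serve as an instrument (Ljung, 1999), but only for the poles that it excites.

Fix a compact set $\Theta$ of stable vectors with nonempty interior. For given $F$ and $L$, the minimax error is

$$R_N=\inf_{\hat\theta_N}\ \sup_{\theta_0\in\Theta,\ \rho_0\text{ admissible}}\mathrm E\|\hat\theta_N-\theta_0\|.$$

Lower bounds will come from Le Cam's two-point argument. Suppose that $\theta,\theta'\in\Theta$ are given random admissible drifts, independent of the noise, such that the two distributions of the data are within total variation distance $1/2$. Then $R_N\ge\|\theta-\theta'\|/4$. Below, $c$ and $C$ are positive constants that do not depend on $N$, on the drift or on $\theta_0\in\Theta$.

The method suggested by Roll et al. (2005) is the quadratic program

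$$\begin{array}{ll}\underset{\theta,\rho}{\text{minimize}}&\frac1N\sum_{t}\big(y(t)-\theta^T\varphi(t)-\rho(t)\big)^2\\ \text{subject to}&|\rho(t+1)-\rho(t)|\le L\quad\forall t.\end{array} \tag{3}$$

It is in general not consistent (Example 5.3). We will fit the distribution of the drift increments instead of their individual values. Let $x=\Delta y$ and form the windows

$$X(t)=\big(x(t+j)\big)_{j=-3n}^{2n+2}\in\mathbb R^m,\qquad m=5n+3.$$

Let $\hat P_N$ be the empirical distribution of the $N-m$ observed windows.

A *model* is a triple $(\theta,F,\mu)$, where $\theta$ is stable, $F$ has zero mean and finite variance, and $\mu$ belongs to the set $\mathcal M_L$ of probability measures on $[-L,L]^{\mathbb Z}$. Let $P(\theta,F,\mu)$ be the distribution of $X(0)$ when

$$x=A^{-1}(w+\Delta e),$$

with $w\sim\mu$ independent of $e$. If $\mu_N$ is the empirical distribution of the relevant shifts of $\Delta\rho_0$, then

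$$\bar P_N:=\mathrm E\hat P_N=P(\theta_0,F,\mu_N).$$

Write $M_P(\xi)=\int\exp(\xi^TX)\,dP(X)$ and define two distances by

$$d_0(P,P')^2=\int_{\mathbb R^m}|M_P(\mathrm i\xi)-M_{P'}(\mathrm i\xi)|^2\exp(-\|\xi\|^2)\,d\xi,$$

$$d_1(P,P')^2=\int_{\mathbb C^m}|M_P(\xi)-M_{P'}(\xi)|^2\exp(-\|\xi\|^4)\,d\xi.$$

The second is used for sub-Gaussian noise, i.e., when $F$ belongs, for some $K$, to the set $\mathcal E_K$ of distributions satisfying

$$\Lambda(\tau):=\mathrm E\exp(\tau e(t))\le\exp(K\tau^2),\qquad\forall\tau\in\mathbb R.$$

The functions $M_P$ are then entire. By the mean value property, $|M_P-M_{P'}|\le Cd_1(P,P')$ on any fixed compact set.

The sets $\mathcal M_L$ and $\mathcal E_K$ are weakly compact. Truncating the impulse response of $A^{-1}$ shows that $P(\theta,F,\mu)$ is weakly continuous in the model as long as the noise variance and the drift bound stay bounded. By dominated convergence, it is continuous in $d_0$, and also in $d_1$ for $F\in\mathcal E_K$.

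For a compact set $\mathcal C$ of models and $d\in\{d_0,d_1\}$, a minimum distance estimate (Wolfowitz, 1957) is obtained from a measurably chosen solution of

$$\underset{(\theta',F',\mu')\in\mathcal C}{\text{minimize}}\quad d\big(\hat P_N,P(\theta',F',\mu')\big). \tag{4}$$

If $(\theta_0,F,\mu_N)\in\mathcal C$, the fitted distribution is within distance $2d(\hat P_N,\bar P_N)$ of $\bar P_N$.

## 3 Consistency

We begin with the sampling error and two facts about impulse responses.

**Lemma 3.1**
*It holds that $\mathrm E\,d_0(\hat P_N,\bar P_N)^2\le C/N$, and the same is true for $d_1$ if $F$ is sub-Gaussian. With probability one, $d_0(\hat P_N,\bar P_N)\le N^{-1/5}$ for all large $N$.*

**Proof:** Replace one sample $e(i)$ by an independent copy $\tilde e(i)$. By stability, $X(t)$ changes by at most $C\lambda^{|t-i|}|e(i)-\tilde e(i)|$ for some $\lambda<1$. The root-mean-square change of $\exp(\xi^TX(t))$ is thus at most $\lambda^{|t-i|}\beta(\xi)$. Here $\beta(\xi)=C\|\xi\|$ for imaginary $\xi$, and $\beta(\xi)=C\exp(C\|\xi\|^2)$ for complex $\xi$ in the sub-Gaussian case.

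The Efron–Stein inequality bounds a variance by half the sum over $i$ of the mean-square changes. It gives $\operatorname{Var}M_{\hat P_N}(\xi)\le C\beta(\xi)^2/N$, and integration proves the first two claims.

By Chebyshev's inequality and the Borel–Cantelli lemma, $d_0\le\frac12N^{-1/5}$ eventually along the squares $N=j^2$. Since $(N-m)d_0$ changes by a bounded amount when $N$ increases by one, the last claim follows. □

**Lemma 3.2**
*Let $\theta$ be stable and let $\theta'\ne\theta$ be any vector in $\mathbb R^n$. Let $h_k$ and $c_k$ be the impulse responses of $H=A'/A$ and $\Delta H$, extended by zero to $k<0$.*

1. *The numbers $c_2,\dots,c_{n+2}$ are not all equal.*
2. *If $h_k$ has the same value for all $k$ with $0<|k-l|\le2n+1$, then $h_l$ has this value too.*

**Proof:** Put $a_0=a_0'=1$ and $a_k=a_k'=0$ for $k\notin[0,n]$. Stability gives $A(1)\neq0$.

We have $\sum_ia_ic_{k-i}=0$ for $k\ge n+2$. If $c_2=\dots=c_{n+2}$, the equation for $k=n+2$ shows that these numbers vanish. The recursion then gives $c_k=0$ for all $k\ge2$. Since $c_0=1$ and $\sum c_k=0$, we get $H=1$, a contradiction.

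For the second claim, let $\alpha$ be the common value and suppose that $\kappa=h_l-\alpha\ne0$. From $A'=AH$,

$$a_k'=\alpha A(1)+\kappa a_{k-l},\qquad|k-l|\le n+1.$$

One of the indices $l\pm(n+1)$ lies outside $[0,n]$, so $\alpha=0$. Then $a'_l=\kappa$, so $0\le l\le n$. Taking $k=0$ gives $1=\kappa a_{-l}$. Hence $l=0$, $\kappa=1$ and $A'=A$, a contradiction. □

Two models will be compared through the residuals of the second one. Let $I=\{-2n-1,\dots,2n+2\}$, and let $S$ be the space of real vectors $(s_j)_{j\in I}$ with zero sum. For a sequence $v$, define

$$[s,v]=\sum_{j=-2n}^{2n+2}\Big(\sum_{i\ge j}s_i\Big)v(j),\qquad\text{so that}\qquad[s,\Delta v]=\sum_{j\in I}s_jv(j).$$

Let $\bar s\in S$ have $\bar s_1=1$, $\bar s_0=-1$ and all other entries zero. Then $[\bar s,v]=v(1)$.

The quantity $[s,A'x]$ is a linear function of $X(0)$. With $H=A'/A$ and $(H^Ts)_i=\sum_jh_{j-i}s_j$, it equals

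$$\sum_{i\in\mathbb Z}(H^Ts)_ie(i)+[s,Hw]\qquad\text{and}\qquad\sum_{i\in I}s_ie'(i)+[s,w'] \tag{5}$$

in the models $(\theta,F,\mu)$ and $(\theta',F',\mu')$, respectively.

**Lemma 3.3**
*Suppose that $P(\theta,F,\mu)=P(\theta',F',\mu')$, where $\theta\ne\theta'$, $\mu\in\mathcal M_L$ and $\mu'\in\mathcal M_{L'}$. Then the range $W$ of $F$ is finite and*

$$2W\le W\,\|\Delta A'/A\|_1\le2L'. \tag{6}$$

**Proof:** Suppose first that $W=\infty$. Replace each model by the difference of two independent copies of it. The window distributions still agree, $e$ is still unbounded, $w$ has a symmetric distribution, and the drift bounds are $2L$ and $2L'$. For $0\le j<n$ and $T>2L$, let

$$V=(A'x)(2),\qquad U=\operatorname{sign}\big((Ax)(-j)\big)\,\mathbf 1\{|(Ax)(-j)|>T\}.$$

Both are functions of $X(0)$. In the second model, $V=w'(2)+e'(2)-e'(1)$, and $U$ is independent of the last two terms. Hence $|\mathrm E\,UV|\le2L'\,\mathrm E|U|$.

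In the first model,

$$V=(Hw)(2)+\sum_kc_ke(2-k),\qquad(Ax)(-j)=w(-j)+\Delta e(-j).$$

Exchanging $e(-j)$ with $e(-j-1)$ and replacing $w$ by $-w$ changes the sign of $U$. Thus $U$ is orthogonal to $e(-j)+e(-j-1)$. It is independent of all other noise samples, so

$$\mathrm E\,UV=\mathrm E[U\,(Hw)(2)]+\tfrac12(c_{j+2}-c_{j+3})\,\mathrm E[U\Delta e(-j)].$$

We have $U\Delta e(-j)\ge(T-2L)|U|$, and $\mathrm E|U|>0$ because the noise is unbounded. It follows that

$$\tfrac12|c_{j+2}-c_{j+3}|(T-2L)\le2L'+2L\|H\|_1.$$

Letting $T\to\infty$ gives $c_2=\dots=c_{n+2}$, contrary to Lemma 3.2.

Return to the original models. Since $W<\infty$, the window is bounded, so the range $W'$ of $F'$ is finite too. Ranges add over independent summands, and (5) gives

$$W\|H^Ts\|_1+\omega(s)=W'\|s\|_1+\omega'(s).$$

Here the seminorms $\omega(s)$ and $\omega'(s)$ are the ranges of $[s,Hw]$ and $[s,w']$. Define

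$$\chi(s)=\omega'(s)-W\|H^Ts\|_1=\omega(s)-W'\|s\|_1. \tag{7}$$

We claim that $\tau\mapsto\chi(s+\tau\bar s)$ is convex for almost every $s\in S$. For $j=0,1$, let $\tau_j$ be the value at which entry $j$ of $s+\tau\bar s$ vanishes. The second expression in (7) shows convexity on each of the intervals into which $\tau_0$ and $\tau_1$ divide the line.

By the second part of Lemma 3.2, a functional $s\mapsto(H^Ts)_i$ that vanishes on the hyperplane $\{s\in S:s_j=0\}$ vanishes on all of $S$. The map $s\mapsto s+\tau_j\bar s$ is a linear surjection onto this hyperplane. For almost every $s$, each of these countably many functionals is therefore either identically zero or nonzero at $s+\tau_j\bar s$. By dominated convergence, $\|H^T(s+\tau\bar s)\|_1$ is differentiable at $\tau_j$. The first expression in (7) now shows that the slope of $\chi$ cannot jump downwards at $\tau_j$. This proves the claim.

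Hence $\chi(s+\bar s)+\chi(s-\bar s)\ge2\chi(s)$ for almost every $s$. Since $\chi$ is continuous and even, letting $s\to0$ gives $\chi(\bar s)\ge0$. Thus

$$W\|\Delta H\|_1=W\|H^T\bar s\|_1\le\omega'(\bar s)\le2L'.$$

Finally, $\|\Delta H\|_1\ge2$ because $c_0=1$ and $\sum c_k=0$. □

We say that $\theta$ and $\theta'$ can be *distinguished* if there are tests between them whose error probabilities tend to zero uniformly over the admissible drifts.

**Theorem 3.1**
*Consider the system (1)–(2), with $F$ and $L$ known. Two different stable vectors $\theta$ and $\theta'$ can be distinguished if and only if*

$$W\max\big(\|\Delta A'/A\|_1,\ \|\Delta A/A'\|_1\big)>2L. \tag{8}$$

*Furthermore, $R_N\to0$ if and only if $L\le W$.*

**Proof:** If (8) holds, Lemma 3.3 shows that the compact sets $\{P(\theta,F,\mu):\mu\in\mathcal M_L\}$ and $\{P(\theta',F,\mu):\mu\in\mathcal M_L\}$ are disjoint. By Lemma 3.1, choosing the set nearest to $\hat P_N$ in $d_0$ gives the required test.

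If (8) fails, let $\tilde e$ be an independent copy of $e$. Give $\theta$ the drift $(A/A')\tilde e$ and $\theta'$ the drift $(A'/A)\tilde e$. The coefficients of $\Delta A/A'$ sum to zero, so the increments of the first drift are bounded by $\frac12W\|\Delta A/A'\|_1\le L$. The second drift is admissible for the same reason. The two outputs are

$$\frac1Ae+\frac1{A'}\tilde e\qquad\text{and}\qquad\frac1{A'}e+\frac1A\tilde e, \tag{9}$$

and they have the same distribution. No test can separate them.

If $L>W$, then (8) fails for all sufficiently close pairs, so $R_N$ is bounded away from zero.

Now let $L\le W$ and $\theta\ne\theta'$. The first nonzero coefficients of $H-1$ and $H^{-1}-1$ have opposite signs. The impulse response of one of $H$ and $H^{-1}$ thus passes from $0$ to $1$, later takes a negative value, and tends to $0$. Its total variation exceeds $2$, so (8) holds.

Consequently, the window distribution determines $\theta$ on $\mathcal C=\Theta\times\{F\}\times\mathcal M_L$. By compactness, $\theta$ is a uniformly continuous function of this distribution. Lemma 3.1 then shows that (4), with $d=d_0$, is uniformly consistent. □

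Strictly below the threshold, neither $F$ nor $L$ has to be known.

**Theorem 3.2**
*There is an estimator $\hat\theta_N$, depending only on $n$ and the data, with the following property. Suppose that the data are generated by (1) and that*

1. *$\theta_0$ is stable,*
2. *$e(t)$ is i.i.d. with zero mean, finite variance and range $W\in(0,\infty]$,*
3. *$\rho_0$ is deterministic and $\sup_t|\Delta\rho_0(t)|<W$.*

*Then $\hat\theta_N\to\theta_0$ w.p.1.*

**Proof:** Let $\mathcal C_k$ consist of the models for which the roots of $A$ have modulus at most $1-1/k$, the noise variance is at most $k$, and for some $L\in[0,k]$,

$$\mu\in\mathcal M_L,\qquad\Pr\big(e(1)-e(0)\ge L+1/k\big)\ge1/k.$$

These sets are compact and increase with $k$. Take the smallest $k\le N$ for which the minimum in (4), with $\mathcal C=\mathcal C_k$ and $d=d_0$, is at most $N^{-1/5}$. Let $\hat\theta_N$ come from this minimizer, and put $\hat\theta_N=0$ if there is no such $k$.

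By the assumptions, one set $\mathcal C_{k_0}$ contains $(\theta_0,F,\mu_N)$ for all $N$. By Lemma 3.1, w.p.1 the fitted model eventually lies in $\mathcal C_{k_0}$ and has a window distribution within $2N^{-1/5}$ of $\bar P_N$.

By compactness, it remains to show that the window distribution determines $\theta$ on $\mathcal C_{k_0}$. If two models in this set had the same window distribution and $\theta\ne\theta'$, applying (6) in both directions would give $W\le L'<W'\le L<W$. This is impossible. □

**Remark 3.1.** For unbounded noise, the third assumption only says that the increments of the drift are bounded by some unknown constant.

## 4 Convergence Rates

In this section the noise is sub-Gaussian, so $\Lambda$ is entire. Its complex zeros turn out to govern the rate. If $\Lambda(z)=0$, then $\exp(zy(t))$ has conditional mean zero given the past, whatever the parameters and the drift are. The data thus contain a signal that is uncorrelated with every deterministic sequence, just as an external instrument would be.

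Let $Z$ be the set of distinct zeros of $\Lambda$, and define

$$L_F=\sup_{r>0}\ \frac\pi r\sum_{z\in Z}\log^+\frac r{|z|}\ \in[0,\infty].$$

We will use the following consequence of Jensen's formula. If $\gamma$ is the moment generating function of a variable with values in $[-B,B]$, and its zeros are counted with multiplicity, then

$$\sum_{\gamma(z)=0}\log^+\frac r{|z|}=\frac1{2\pi}\int_0^{2\pi}\log|\gamma(r\exp(\mathrm i\alpha))|\,d\alpha\le\frac{2Br}\pi. \tag{10}$$

**Lemma 4.1**
*For sub-Gaussian $F$, it holds that $L_F\le W$, and $L_F>0$ unless $F$ is Gaussian. If $W<\infty$ and all zeros of $\Lambda$ are simple, then $L_F=W$.*

**Proof:** Translating $F$ does not change $Z$, so (10) with $B=W/2$ gives $L_F\le W$. The function $\Lambda$ has order at most two. If it has no zeros, Hadamard's factorization theorem (Levin, 1996) makes it the exponential of a quadratic polynomial, and $F$ is Gaussian.

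By Titchmarsh (1926), the Laplace transform of an integrable function whose support has a convex hull of length $W$ has $(W/\pi+o(1))r$ zeros in $|z|\le r$, counted with multiplicity. The same holds for $\Lambda$, as is seen by convolving $F$ with a uniform density and subtracting the added zeros. If the zeros are simple, it follows that $\sum_{z\in Z}\log^+(r/|z|)\sim Wr/\pi$. □

**Theorem 4.1**
*Consider the system (1)–(2) with $F\in\mathcal E_K$. If $0<L<L_F$, then for large $N$*

$$cN^{-1/2}\le R_N\le CN^{-1/2}.$$

*The upper bound is attained by (4) with $d=d_1$ and $\mathcal C=\Theta\times\{F\}\times\mathcal M_L$. If $L<L_F/2$, it is also attained with $\mathcal C=\Theta\times\mathcal E_K\times\mathcal M_L$, which does not use $F$. The constants may depend on $F$.*

**Proof:** By Lemma 3.1, the upper bounds follow if we show that

$$\|\theta-\theta'\|\le C\,d_1\big(P(\theta,F,\mu),P(\theta',F',\mu')\big) \tag{11}$$

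for models in $\mathcal C$, where the first model has the true noise distribution.

Suppose that (11) fails. Then there are pairs $(\theta_k,F,\mu_k)$ and $(\theta_k',F_k',\mu_k')$ at distance $o(\delta_k)$, where $\delta_k=\|\theta_k-\theta_k'\|>0$. Pass to a subsequence along which both models converge and $(A_k'-A_k)/\delta_k$ tends to a polynomial $\tilde A\neq0$. The limiting models have the same window distribution. Since $L<W$, Lemma 3.3 shows that they have the same polynomial $A$. In particular, $\delta_k\to0$.

Let $s$ now range over complex vectors with zero sum, and put $H_k=A_k'/A_k$. By (5), the expectations of $\exp[s,A_k'x]$ in the two models are

$$\Phi_k(s)=G_k(s)\prod_{i\in\mathbb Z}\Lambda\big((H_k^Ts)_i\big),\qquad\Phi_k'(s)=G_k'(s)\prod_{i\in I}\Lambda_k'(s_i),$$

where $G_k(s)=\int\exp[s,H_kw]\,d\mu_k$ and $G_k'(s)=\int\exp[s,w]\,d\mu_k'$. Locally uniformly, $\Phi_k-\Phi_k'=o(\delta_k)$. Since $\|H_k-1\|_1\to0$, the product over $i\notin I$ tends to one and the remaining factors converge, all locally uniformly. The common limit is

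$$G(s)\prod_{i\in I}\Lambda(s_i)=G'(s)\prod_{i\in I}\Lambda'(s_i). \tag{12}$$

We claim that $GG'$ vanishes on the hyperplane $\{s_j=z\}$ for every $z\in Z$ and $j\in\{0,1\}$. If not, the entire function $GG'\prod_{i\ne j}\Lambda(s_i)\Lambda'(s_i)$ is nonzero on a dense subset of this hyperplane. Take a point $s$ in that subset. Restrict all functions to the complex line obtained by adding $\zeta$ to $s_j$ and subtracting $\zeta$ from $s_{j-1}$.

Choose a closed disc around $\zeta=0$ in which $\Lambda(z+\zeta)$ vanishes only at the center, and in which the factors of (12) other than those with $i=j$ have no zeros. On the line, entry $j$ of the filtered vector equals

$$z+\zeta+\delta_k\ell_k(s),\qquad\ell_k(s)=\sum_{i>j}p^{(k)}_{i-j}s_i,$$

where $p^{(k)}$ is the impulse response of $(H_k-1)/\delta_k$. For large $k$, the only zero of $\Phi_k$ in the disc is therefore $-\delta_k\ell_k(s)$, and it has the same multiplicity $\kappa$ as $z$. The zeros of $\Phi_k'$ in the disc are those of $\Lambda_k'(z+\zeta)$, and their sum $\sigma_k$ does not depend on $s$.

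The sum of the zeros of a function $\Phi$ in the disc is $(2\pi\mathrm i)^{-1}\oint\zeta\,(\partial_\zeta\Phi/\Phi)\,d\zeta$. The limit (12) has no zeros on the boundary, and $\Phi_k-\Phi_k'$ and its derivative are $o(\delta_k)$. Hence

$$-\kappa\delta_k\ell_k(s)=\sigma_k+o(\delta_k).$$

Apply this to any two points of the dense subset, with the same small disc, and subtract. It follows that $\lim_k\ell_k$ is constant on the hyperplane. However, $s_{j+1},\dots,s_{j+n}$ can be varied freely there by adjusting $s_{j-1}$. The coefficients of $q^{-1},\dots,q^{-n}$ in $\tilde A/A$ must then vanish. Since $\tilde A$ has no constant term, this forces $\tilde A=0$, a contradiction. The claim is proved.

If the noise distribution is fixed in $\mathcal C$, then (12) gives $G=G'$, and we put $\tilde G=G$ and $B=L$. Otherwise we put $\tilde G=GG'$ and $B=2L$. In both cases, $\gamma(\tau)=\tilde G(\tau\bar s)$ is the moment generating function of a variable with values in $[-B,B]$.

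By the claim, $\gamma$ vanishes on $Z$ and on $-Z$. If $\tau$ belongs to both sets, then $\tilde G$ vanishes on two different hyperplanes through $\tau\bar s$. Its gradient is zero there, so $\tau$ is at least a double zero of $\gamma$. Now (10) gives

$$2\sum_{z\in Z}\log^+\frac r{|z|}\le\frac{2Br}\pi,\qquad\forall r>0.$$

Thus $L_F\le B$, contrary to the assumption. This proves (11).

For the lower bound, let the $\rho_0(t)$ be i.i.d. with density proportional to $\cos^2(\pi v/L)$ on $[-L/2,L/2]$. Convolution does not increase Fisher information, so $\rho_0(t)+e(t)$ has a density $p$ with finite Fisher information for location. Reveal the values of $\rho_0(t)+e(t)$ for $t\le0$, whose distribution does not depend on $\theta$. The outputs for $t\le0$ become known smooth functions of $\theta$, and the likelihood is $\prod_{t=1}^Np(y(t)-\theta^T\varphi(t))$.

The score is a sum of $N$ martingale differences with bounded variances, so the Fisher information is at most $CN$. On a ball in $\Theta$, the Hellinger distance between two distributions of the data is hence at most $C\sqrt N\|\theta-\theta'\|$. The two-point argument gives $R_N\ge cN^{-1/2}$. □

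Gaussian noise has $L_F=0$. The next theorem covers it as the case $b=0$.

**Theorem 4.2**
*Consider the system (1)–(2). Suppose that $e(t)=\sigma g(t)+b(t)$, where $\sigma>0$, the $g(t)$ are i.i.d. standard normal, and the $b(t)$ are i.i.d., independent of $g$, with finite range $W_b\ge0$. If $L>W_b$, then for large $N$*

$$c\,\frac{\log\log N}{\log N}\le R_N\le C\,\frac{\log\log N}{\log N}.$$

*The upper bound is attained by (4) with $d=d_1$ and $\mathcal C=\Theta\times\{F\}\times\mathcal M_L$.*

**Proof:** We start with the upper bound. In every model in $\mathcal C$, the window is the sum of a centered Gaussian vector, with covariance $\Sigma$ depending only on $\theta$, and an independent vector $Y$ with $\|Y\|\le B$. The constant $B$ is the same for all models.

Take two models at distance $d_1$, and let $\kappa$ be the spectral norm of $\Sigma'-\Sigma$. After exchanging the models if necessary, there is a real unit vector $\xi$ with $\xi^T(\Sigma'-\Sigma)\xi=\kappa$. Dividing the two moment generating functions by $\exp(\zeta^2\xi^T\Sigma\xi/2)$ gives

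$$\big|\exp(\kappa\zeta^2/2)\,\mathrm E\exp(\zeta\xi^TY')-\mathrm E\exp(\zeta\xi^TY)\big|\le Cd_1,\qquad|\zeta|\le1.$$

Let $g_0$ be standard normal and independent of $Y'$. Cauchy's estimate for the derivative of order $2k$ yields

$$(\kappa k/3)^k\le\kappa^k(2k-1)!!\le\mathrm E(\sqrt\kappa\,g_0+\xi^TY')^{2k}\le B^{2k}+C(2k)!\,d_1.$$

Hence $\kappa\le Ck^{-1}(1+k^2d_1^{1/k})$ for every $k\ge1$.

For $0\le j<n$, the Gaussian parts of $(A'x)(2)$ and $(Ax)(-j)$ have covariance $\sigma^2(c_{j+2}-c_{j+3})$ in the first model and zero in the second. These $n$ numbers are therefore at most $C\kappa$ in absolute value. For fixed $\theta$ they depend linearly on $\theta'-\theta$. This linear map is injective by Lemma 3.2 and continuous in $\theta\in\Theta$. Thus

$$\|\theta-\theta'\|\le Ck^{-1}\big(1+k^2d_1^{1/k}\big).$$

Apply this to the true and the fitted model, with $k=\lfloor\log N/(4\log\log N)\rfloor$. Lemma 3.1 and Jensen's inequality give $\mathrm E\,d_1^{1/k}\le C(\log N)^{-2}$, which proves the upper bound.

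For the lower bound, put

$$k=\lceil2\log N/\log\log N\rceil,\qquad\varepsilon=\frac{L-W_b}{16\sqrt k},$$

and choose $\theta,\theta'\in\Theta$ at distance $\delta=c\varepsilon^2$. Let $H=A'/A$. If $c$ is small, the two-sided filter $Q$ with frequency response $(1+\sigma^2/\varepsilon^2)(|H|^{-2}-1)$ has $\|Q\|_1\le1/2$. The binomial series defines a symmetric filter $D=(1+Q)^{1/2}$ with $\|D\|_1\le2$, and on the unit circle

$$\frac{\sigma^2+\varepsilon^2|D|^2}{|A|^2}=\frac{\sigma^2+\varepsilon^2}{|A'|^2}. \tag{13}$$

Let $\eta(t)$ be i.i.d. according to the $k$-point Gauss quadrature rule for the standard normal distribution. This rule is symmetric and supported in $[-2\sqrt k,2\sqrt k]$. It matches the normal moments up to order $2k-1$, and its higher even moments do not exceed the normal ones (Szegő, 1975).

With an independent copy $\tilde b$ of $b$, give $\theta$ and $\theta'$ the drifts

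$$\rho=H^{-1}\tilde b+\varepsilon D\eta,\qquad\rho'=H\tilde b+\varepsilon\eta. \tag{14}$$

Their increments are bounded by $W_b+C\delta+8\varepsilon\sqrt k$, which is less than $L$ for large $N$. As in (9), $b$ and $\tilde b$ make contributions with the same distribution to the two outputs. If $\eta$ were normal, the remaining contributions would also have the same distribution, by (13). It is therefore enough to bound the effect of replacing $\eta$ by normal variables.

For $0\le\alpha\le1/2$, the density of $g_0+\alpha\eta(0)$ relative to the standard normal distribution is $\sum_r\alpha^r\,\mathrm E[\eta(0)^r]\,\mathrm{He}_r/r!$, where the Hermite polynomials $\mathrm{He}_r$ are orthogonal with squared norms $r!$. Since $((r-1)!!)^2\le r!$, making $\eta(0)$ normal changes this density by at most $(\sum_{r\ge2k}\alpha^{2r})^{1/2}\le2\alpha^{2k}$ in $L^2$. The change in total variation is at most $\alpha^{2k}$.

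Let $\Gamma$ map a sequence $v$ to $((A^{-1}v)(t))_{t=1}^N$. The matrix $\Omega=(\Gamma\Gamma^T)^{-1/2}\Gamma$ has orthonormal rows. After whitening, the relevant part of the first output is $\Omega g+(\varepsilon/\sigma)\Omega D\eta$, where $\Omega g$ is standard normal in $\mathbb R^N$. The columns of $(\varepsilon/\sigma)\Omega D$ have lengths $\alpha_i$ satisfying

$$\alpha_i\le2\varepsilon/\sigma,\qquad\sum_i\alpha_i^2\le N(2\varepsilon/\sigma)^2.$$

Replace the $\eta(i)$ one at a time. The contribution of those not yet replaced tends to zero in mean square, so by Gaussian smoothing its effect on the total variation vanishes. The total change is at most

$$\sum_i\alpha_i^{2k}\le N(2\varepsilon/\sigma)^{2k}=N(C/k)^k\to0.$$

The second output is treated in the same way, with $A'$ in place of $A$ and $D=1$. The two-point argument gives $R_N\ge\delta/4\ge c/k$. □

## 5 Examples

The first example shows that the level $L_F$ can be sharp for both bounded and unbounded noise.

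**Example 5.1**

Let the noise be uniform on $[-1,1]$. Then $\Lambda(z)=\sinh(z)/z$ has simple zeros, and $L_F=W=2$. The minimax error is of order $N^{-1/2}$ for $0<L<2$, tends to zero for $L=2$, and stays bounded away from zero for $L>2$.

For $n=1$ and $L>2$, evaluating (8) shows that a stable $\theta'\ne0$ cannot be distinguished from $\theta=0$ exactly when

$$1-L/2\le\theta'\le1-2/L.$$

Now add an independent Gaussian component of any positive variance to the noise. This does not change the zeros of $\Lambda$. The rate is still $N^{-1/2}$ for $0<L<2$, and it is $\log\log N/\log N$ for $L>2$.

For some distributions, the parametric rate survives a drift of any fixed size.

**Example 5.2**

Let the noise density be proportional to $\exp(-v^4)$. Integration by parts gives $4\,d^3\Lambda/dz^3=z\Lambda$, so no zero has multiplicity above two. If $L_F$ were finite, $\Lambda$ would thus have $O(r)$ zeros in $|z|\le r$. However, $\Lambda$ has order $4/3$, and for an entire function of noninteger order the exponent of convergence of the zeros equals the order (Levin, 1996). Hence $L_F=\infty$, and $R_N$ is of order $N^{-1/2}$ for every $L>0$.

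The last example shows that the quadratic program can be inconsistent even when there is no drift.

**Example 5.3**

Let $n=1$, $\theta_0=0$ and $\rho_0=0$, so that $y=e$. Let $V(\theta)$ be the minimum over $\rho$ in (3), and let $\hat\rho$ be the minimizer for $\theta=0$. Since $V$ is a scaled squared distance to a convex set, its derivative is Lipschitz with constant $\frac2N\sum e(t-1)^2$, and

$$\frac{dV}{d\theta}(0)=\frac2N\sum_t\big(e(t)-\hat\rho(t)\big)e(t-1)\le-\frac2N\sum_t\hat\rho(t)e(t)+2L\,\mathrm E|e(0)|+o(1)$$

w.p.1. The end terms are negligible because clipping shows that $|\hat\rho|\le\max_t|e(t)|=o(\sqrt N)$.

By optimality, $2\sum\hat\rho e\ge2\sum\rho e-\sum\rho^2$ for every feasible $\rho$. On each block of length $2k$, let $\rho$ be a tent with slopes $\pm\kappa L$, where $\kappa\le1$, and choose its sign so that its inner product with $e$ is nonnegative. By symmetrization and Khintchine's inequality, this inner product has mean at least $c\kappa Lk^{3/2}$, where $c$ depends only on $F$. The law of large numbers gives

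$$\liminf_{N\to\infty}\frac2N\sum_t\hat\rho(t)e(t)\ge c\kappa Lk^{1/2}-\kappa^2L^2k^2.$$

Take $k=\lceil L^{-2/3}\rceil$ and $\kappa$ small. For all sufficiently small $L>0$, the solution of (3) then satisfies $\liminf|\hat\theta_N|\ge cL^{2/3}$ w.p.1, with a new constant $c$ depending only on $F$.

## 6 Discussion

Roll et al. (2005) also mention disturbances of bounded amplitude, $|\rho_0(t)|\le M$. All statements above about $R_N$ hold for this class, with $L=2M$. The upper bounds apply because such disturbances satisfy (2). The drift in the lower bound of Theorem 4.1 is already bounded by $M$. In the constructions (9) and (14), let $v_0$ be the midpoint of the support of $\tilde e$ or $\tilde b$, and subtract $v_0$ and $v_0A'(1)/A(1)$ from the two drifts. Both outputs move by the same constant, and both drifts are bounded by $M$ when $\theta'$ is close to $\theta$. In particular, uniformly consistent estimation is possible exactly when $2M\le W$.

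It is essential that the drift does not react to the noise. If it may depend on past outputs, the choice $\rho(t)=(\theta'-\theta)^T\varphi(t)$ turns the system $\theta$ into the drift-free system $\theta'$. For bounded noise this choice satisfies (2) whenever $\theta'$ is close to $\theta$, so no $L>0$ allows consistency.

Some questions remain open. We have not determined the rate for $L_F\le L\le W$ outside the setting of Theorem 4.2. Triangular noise, for which all zeros are double and $L_F=W/2$, is a simple case. Moreover, (4) is not a convex problem, and the constants obtained by compactness are not explicit. The results describe what the data determine, but they do not provide an efficient algorithm.

## 7 Conclusions

A stable autoregressive system with i.i.d. noise of finite variance can be identified in spite of a deterministic drift that never slows down. For a known noise distribution, uniform consistency is possible exactly when the bound on the drift increments does not exceed the range of the noise. Strictly below this threshold, only the model order has to be known for strong consistency. Among sub-Gaussian noise distributions, the Gaussian is the only one for which every positive drift bound destroys the rate $N^{-1/2}$, and its minimax rate is $\log\log N/\log N$.
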